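# Disconnecting Gaussian Double Markovian Models by Propagating Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian double Markovian model prescribes zeros in a covariance matrix and in its inverse. Boege, Kahle, Kretschmer and Röttger conjectured that all such models are connected. We disprove the conjecture and determine which components can occur. Up to Nash isomorphism, the components of the correlation models are exactly the components of the real algebraic sets defined over the rationals. We also give an explicit counterexample with 19 nodes, and show that reading independencies from these models is co-$\exists\mathbb R$-complete.

## 1 INTRODUCTION

Suppose that we know that some pairs of variables in a Gaussian domain are marginally independent, and that some pairs are independent given all the other variables. If we record the former as the missing edges of a graph $H$ and the latter as the missing edges of a graph $G$, then the covariance matrices that agree with this knowledge form the double Markovian model $\mathcal M(G,H)$. The model always contains the identity matrix. If only one of the graphs has missing edges, then every member of the model can be joined to the identity within the model, by shrinking the off-diagonal covariances or concentrations. Boege et al. (2023, Conjecture 4.5) conjectured that the model is connected for every pair of graphs.

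We show that the conjecture is false. Our starting point is the principle of Peña et al. (2006) that a node is relevant to another exactly when a chain of pairwise dependencies joins them. They use it to find the relevant nodes of a given distribution, whereas we use it to design models. If a chain of two dependencies joins two nodes that are required to be independent, then a second chain must be present to cancel the first. We arrange for each new chain to force further ones, so that the relevance of one node to another switches on a whole network of dependencies. The network solves a system of polynomial equations of our choice. It also fixes its own strength, so it cannot be switched off continuously.

In this way, every real algebraic set defined over $\mathbb Q$ appears as an open and closed subset of a double Markovian correlation model (Theorem 7). This characterizes the possible components (Theorem 8) and gives the complexity of reading independencies from two graphs (Theorem 9). The counterexample with 19 nodes (Theorem 10) is independent of the general construction and can be checked by hand.

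The closest work is that of Boege et al. (2023). They prove connectedness in three cases, in each of which $G$ and $H$ may be exchanged: when $H$ has at most one path between the ends of each non-edge of $G$, when all such paths share a node, and when the graphs share at most three edges. They find isolated points in a variant of the model that admits singular matrices. Drton and Xiao (2010) describe all the Gaussian independence models on four variables. Boege (2021) encodes polynomial systems in Gaussian independence and dependence constraints, and proves that the general implication problem is equivalent to the existential theory of the reals. Boege (2022) obtains topological universality when signs of partial correlations can be prescribed too. We borrow from these works, which follow von Staudt and Mnëv (1988), the idea of doing arithmetic with vanishing inner products. However, they exclude degenerate solutions by imposing dependencies, and so they do not separate any solution from the identity within a model defined by independencies. We impose no dependence, and we only use empty and full conditioning sets.

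## 2 PRELIMINARIES

Let $\mathbf U$ be a set of $n$ nodes with a regular Gaussian distribution, that is, one whose covariance matrix $\Sigma$ is positive definite. Let $K=\Sigma^{-1}$. Two nodes $X$ and $Y$ are marginally independent iff $\Sigma_{XY}=0$, and independent given all the other nodes iff $K_{XY}=0$. They are independent given a single node $Z$ iff $\Sigma_{XY}\Sigma_{ZZ}=\Sigma_{XZ}\Sigma_{ZY}$. The covariance graph and the concentration graph of $\Sigma$ have an edge for each non-zero off-diagonal entry of $\Sigma$ and $K$, respectively.

We call $X$ *relevant* to $Y$ when they are dependent given some $\mathbf Z\subseteq\mathbf U\setminus\{X,Y\}$. Regular Gaussian distributions are strictly positive and satisfy composition and weak transitivity. Hence, Theorems 1–3 of Peña et al. (2006) give the following **chain principle**: $X$ is relevant to $Y$ iff a path joins them in the concentration graph, and iff a path joins them in the covariance graph. Geiger and Heckerman (1990) had earlier shown that Gaussian relevance is transitive.

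For undirected graphs $G$ and $H$ over $\mathbf U$, let
$$\mathcal M(G,H)=\{\Sigma\text{ positive definite}:\ K_{XY}=0\text{ for each non-edge }XY\text{ of }G,\ \ \Sigma_{XY}=0\text{ for each non-edge }XY\text{ of }H\}.$$
The *correlation model* $\mathcal M_1(G,H)$ consists of the members with unit diagonal. Rescaling the variables preserves the constraints, so $\mathcal M(G,H)$ is homeomorphic to $\mathcal M_1(G,H)\times(0,\infty)^n$. *Flipping* a node, i.e. changing the sign of its variable, preserves both models and the relevance relation.

An *algebraic set over $\mathbb Q$* is the set of common real zeros of finitely many polynomials with integer coefficients. Two semialgebraic sets are *(Nash) isomorphic* when there is a bijection between them such that it and its inverse are restrictions of analytic semialgebraic maps defined on open sets. All the isomorphisms below are composed of arithmetic operations and square roots of positive quantities. Components are connected components in the Euclidean topology.

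The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP. Deciding whether a system of quadratic equations with integer coefficients has a real solution is $\exists\mathbb R$-complete (see Schaefer et al. 2024).

## 3 DISCONNECTING THE MODELS

We work with models whose equations can be written down directly. A *design* consists of:

- a partition of $\mathbf U$ into *rows* and *columns*;
- a bipartite graph $E$ between the rows and the columns;
- a set of *links*, each of which is a pair of rows or a pair of columns;
- a distinguished link $\{p,q\}$ between two columns.

In this section, adjacency refers to $E$ unless another graph is named. A design defines $G$ and $H$ as follows. The non-edges of $G$ are all the pairs of rows, the row-column pairs outside $E$, and the linked pairs of columns. The non-edges of $H$ are all the pairs of columns except $\{p,q\}$, and the linked pairs of rows.

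For $|r|<1$, let $S$ be the matrix indexed by the columns that has unit diagonal, $S_{pq}=S_{qp}=r$, and zeros elsewhere. A *solution* of the design is a pair $(A,r)$, where $A$ is a real matrix with the given rows and columns that vanishes outside $E$ and satisfies
$$(ASA^T)_{uv}=0\quad\text{for each link }\{u,v\}\text{ between rows},\tag{1}$$
$$(A^TA)_{xx'}=0\quad\text{for each link }\{x,x'\}\ne\{p,q\}\text{ between columns},\tag{2}$$
$$(A^TA)_{pq}=\frac r{1-r^2}.\tag{3}$$

**Theorem 1** *The set of solutions of a design is isomorphic to $\mathcal M_1(G,H)$. With the columns listed first, the solution $(A,r)$ corresponds to the correlation matrix of*
$$\Sigma=\begin{pmatrix}S&SA^T\\AS&I+ASA^T\end{pmatrix},\qquad\text{whose inverse is}\qquad K=\begin{pmatrix}S^{-1}+A^TA&-A^T\\-A&I\end{pmatrix}.\tag{4}$$

**Proof:** Multiplication shows that $\Sigma K=I$. The matrix $\Sigma$ is positive definite because $S$ and its Schur complement $I$ are. The only off-diagonal entries of $S^{-1}$ that can be non-zero are those at $\{p,q\}$, which equal $-r/(1-r^2)$. Therefore, a matrix of the form (4) belongs to $\mathcal M(G,H)$ iff $(A,r)$ is a solution.

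Conversely, each member of $\mathcal M_1(G,H)$ has a unique positive rescaling with $\Sigma_{xx}=1$ for every column $x$ and $K_{uu}=1$ for every row $u$. The zero constraints then make the column block of $\Sigma$ a matrix $S$ as above, and the row block of $K$ the identity. Call the lower left block of $K$ by the name $-A$. By the Schur complement formula, the column block of $K$ is $S^{-1}+A^TA$. Hence (4) holds for a unique $(A,r)$. □

We identify solutions with members of $\mathcal M_1(G,H)$, and edges of $E$ with their entries in $A$. Flipping a node negates its edges, and also negates $r$ if the node is $p$ or $q$. An edge is *active* when it is non-zero, and a subgraph is active when all its edges are.

A *square* is a 4-cycle of $E$ such that (a) both its diagonals are links, (b) the ends of each diagonal have no common neighbor outside the cycle, and (c) at least one of its rows is adjacent to neither $p$ nor $q$. The next theorem is the cancellation step described in the introduction. Its first half is familiar from the study of zero patterns of orthogonal matrices (Beasley et al. 1993).

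**Theorem 2** *In any solution, a square with two consecutive active edges is active, and its opposite edges have equal absolute values.*

**Proof:** Let $a,b,c,d$ be the edges in cyclic order. Equations (1) and (2) for the two diagonals are
$$ab+cd=0,\qquad ad+bc=0.\tag{5}$$
One of the four products is non-zero. Hence so is the other product in the same equation, and all four edges are active. Multiplying $ab=-cd$ by $ad=-bc$ gives $a^2=c^2$, and then $b^2=d^2$. □

We now assemble squares so that this step repeats itself. Let $m\ge10$ be even and not divisible by 3. A *wheel* of length $m$ has a rim cycle $z_1,\dots,z_m$, with indices modulo $m$, whose even nodes are rows and whose odd nodes are columns. It also has two non-adjacent *hubs*: a column adjacent to all the even rim nodes, and a row adjacent to all the odd rim nodes. This graph is known as a pseudo-double wheel.

Let $s_i$ be the *spoke* joining $z_i$ to a hub, and let $e_i=z_iz_{i+1}$. The *face* $F_i$ is the 4-cycle whose edges, in cyclic order, are
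$$s_i,\ e_i,\ e_{i+1},\ s_{i+2}.$$
The links of the wheel are the diagonals of its faces. Within the wheel, the ends of each diagonal have exactly two common neighbors.

**Theorem 3** *Let a design contain a wheel whose faces are all squares. In any solution, the following are equivalent:*

*(i) The wheel is active.*

*(ii) Two faces $F_i$ and $F_j$ with $j-i\in\{1,2\}$ are active.*

*(iii) Two rim nodes $z_j$ and $z_{j+3}$ are joined by an active path within the wheel.*

*If these conditions hold, then all the edges of the wheel have the same absolute value.*

**Proof:** We use Theorem 2 throughout. Clearly, (i) implies (iii).

Assume (ii). If $F_i$ and $F_{i+2}$ are active, then $e_{i+1}$ and $e_{i+2}$ activate $F_{i+1}$. So we may assume that $F_i$ and $F_{i+1}$ are active. Then $s_{i+2}$ and $e_{i+2}$ activate $F_{i+2}$, and (i) follows by induction.

Now assume that (iii) holds and (ii) fails. We begin with two observations.

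- Any two wheel edges at a rim node are consecutive edges of some face.
- If $F_i$ is active, then no other active edge of the wheel meets its rim nodes. Indeed, $e_{i-1}$ would activate $F_{i-1}$, and either of $s_{i+1}$ and $e_{i+2}$ would activate $F_{i+1}$.

The path in (iii) has at least three edges. Since the hubs are not adjacent, it has a rim node in its interior. By the first observation, it meets an active face. Let $h$ be the hub of that face. Let $\mathbf D$ consist of the ends of the active spokes at $h$ and the nodes of the active faces through $h$.

No active edge of the wheel leaves $\mathbf D$. This is clear at $h$, and it is the second observation at the rim nodes of active faces through $h$. Any other node of $\mathbf D$ has its spoke as its only active wheel edge, by the first observation. Thus, both ends of the path lie in $\mathbf D$.

Exactly one end, say $z_k$, is not adjacent to $h$. Since $z_k\in\mathbf D$, the face $F_{k-1}$ is active, and so are $s_{k-1}$ and $s_{k+1}$. The other end is $z_{k+3}$ or $z_{k-3}$. It lies in $\mathbf D$ and is adjacent to $h$, so its spoke is active. This activates $F_{k+1}$ or $F_{k-3}$, contradicting the failure of (ii).

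Finally, in an active wheel, the faces $F_i$ and $F_{i+1}$ give $|s_i|=|e_{i+1}|=|s_{i+3}|$ for all $i$. Since 3 is invertible modulo $m$, all the absolute values coincide. □

The equations that we encode must first be put in a standard form.

**Theorem 4** *Every algebraic set $V$ over $\mathbb Q$ is isomorphic to the real solution set of a system $\mathcal E$ in variables $y_0,\dots,y_\ell$ with the following properties. Each equation is $\alpha+\beta=\gamma$ or $\alpha\beta=\gamma$, where each of $\alpha,\beta,\gamma$ is a variable or the constant 1. One of the equations is $y_0+y_0=1$. Every real solution has positive coordinates. If $V$ is given by quadratic equations, then $\mathcal E$ can be computed in polynomial time.*

**Proof:** Replace each coordinate $v$ of $V$ by $a-b$, where $a$ and $b$ are new variables, and add the equation $b=1+(a-b)^2$. Then $b=1+v^2$ and $a=1+v+v^2$ are positive and determined by $v$. Expand every equation, move the terms with negative coefficients to the other side, and add 1 to both sides. Each side can now be computed from 1 and the new variables by additions and multiplications, building the coefficients from their binary expansions. Introduce a variable for each intermediate result, and equate the results $\alpha$ and $\gamma$ of the two sides by $\alpha\cdot1=\gamma$. Lastly, add a variable $y_0$ with $y_0+y_0=1$. On the solution set, all the variables are positive polynomial functions of the point of $V$. □

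We now build a design from $\mathcal E$, in three steps.

*Step 1: Registers and working rows.* Take six columns $1,\dots,6$, called *registers*, and let $\{p,q\}=\{5,6\}$. A *symbol* is $1$, $-1$ or a variable of $\mathcal E$. A *word* is a 6-tuple of symbols and zeros, and a *test* is a pair of words. We write $(\xi,\eta)_k$ to say that the first word has $\xi$ and the second has $\eta$ in position $k$. Unlisted positions are zero. We use the following tests, with one arbitrary choice of $k'$ and $k''$ in each.

| Type | Test | Included |
|---|---|---|
| T1 | $(1,1)_k,\ (1,-1)_{k'},\ (1,-1)_{k''}$ | for each register $k$, with distinct $k',k''\in\{1,2,3\}\setminus\{k\}$ |
| T2 | $(y,1)_1,\ (y,-1)_k,\ (1,-1)_{k'}$ | for each variable $y$ and register $k\ne1$, with $k'\in\{2,3\}\setminus\{k\}$ |
| T3 | $(\alpha,1)_1,\ (\beta,1)_2,\ (\gamma,-1)_3,\ (1,-1)_4$ | for each equation $\alpha+\beta=\gamma$ |
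| T4 | $(\alpha,\beta)_1,\ (\gamma,-1)_2,\ (1,-1)_3$ | for each equation $\alpha\beta=\gamma$ |
| T5 | $(y_0,-1)_1,\ (1,-1)_2,\ (1,0)_5,\ (0,1)_6$ | once |

No word is non-zero in both positions 5 and 6. The *working rows* are of three kinds.

- For each register $k$ and symbol $\xi$, there is a *reference row* $[k,\xi]$ adjacent to register $k$. The rows $[k,1]$ and $[k,-1]$ are linked.
- For each test, there are two new *word rows*, linked to each other. The row of the word $(\xi_1,\dots,\xi_6)$ is adjacent to each register $k$ with $\xi_k\neq0$, and is linked to $[k,\xi_k]$ for each such $k$.
- There is one *scale row*, adjacent to registers 5 and 6 and linked to $[5,1]$ and $[6,1]$.

*Step 2: The main wheel.* Let $w$ be the number of working rows. Take a wheel of the smallest admissible length $m\ge4w+12$, and identify the working rows with its rim nodes $z_{10},z_{14},\dots,z_{4w+6}$.

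*Step 3: The gates.* Take two more wheels of length 10, called *gates*. We use primes for the nodes and edges of a gate, and call $z'_2$ and $z'_8$ its *exits*. Identify the exits of the first gate with $z_2$ and $z_6$, and those of the second gate with $z_4$ and $z_8$. Add the links $\{z_2,z_6\}$ and $\{z_4,z_8\}$. Let $X$ and $Y$ be the nodes $z'_5$ of the first and the second gate.

Every face of the three wheels is a square. To see this, note that a column of a wheel has no neighbor outside that wheel. The rows of a gate with outside neighbors are its two exits, which share no face. The rows of the main wheel with outside neighbors form three groups: $\{z_2,z_6\}$, $\{z_4,z_8\}$ and the working rows. Different groups have disjoint sets of outside neighbors, and no face contains two rows of one group. This gives conditions (b) and (c).

**Theorem 5** *In any solution of this design, $X$ is relevant to $Y$ iff the three wheels are active. In that case, all the edges of the three wheels have the same absolute value.*

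**Proof:** By (4), active edges are edges of the concentration graph. So, if the wheels are active, then $X$ is relevant to $Y$ by the chain principle.

Conversely, let $X$ be relevant to $Y$. The chain principle gives a path from $X$ to $Y$ in the concentration graph. By (4), each step of this path is an active edge, a pair of columns joined by two active edges through a row, or the pair $\{p,q\}$. Hence there is a walk from $X$ to $Y$ made of active edges and possibly the pair $\{p,q\}$. This walk can only leave the first gate through an exit. Thus $z'_5$ is joined to $z'_2$ or $z'_8$ by an active path within that gate, and the gate is active by Theorem 3. The same argument from $Y$ shows that the second gate is active.

Equation (1) for the link $\{z_2,z_6\}$ is
$$s_2s_6+s'_2s'_8=0.\tag{6}$$
So $s_2$ and $s_6$ are active. Likewise, the second gate makes $s_4$ and $s_8$ active. Then $F_2$ and $F_4$ are active by Theorem 2, and the main wheel is active by Theorem 3. Each wheel has a single absolute value, and (6) and its analogue for the second gate show that the three values agree. □

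We call equation (3), together with equations (1) for the links between working rows, the *arithmetic equations*. The next theorem shows that they solve $\mathcal E$ and also determine the common absolute value. We write $\xi(\mathbf y)$ for the value of a symbol $\xi$ at a point $\mathbf y=(y_0,\dots,y_\ell)$.

**Theorem 6** *Let $A$ vanish outside $E$, let $|r|<1$, and let the spokes at all the working rows equal $\tau>0$. The arithmetic equations imply that the register entry of every reference row is non-zero. If the register entries of the rows $[k,-1]$ are positive, then the arithmetic equations hold iff $r=1/2$, $\tau^2=3/2$, and there is a solution $\mathbf y$ of $\mathcal E$ such that:*

- *the register entry of $[k,\xi]$ is $-\tau/\xi(\mathbf y)$;*
- *the row of a word $(\xi_1,\dots,\xi_6)$ has the entry $\tau\,\xi_k(\mathbf y)$ in each register $k$ with $\xi_k\ne0$;*
- *both register entries of the scale row are $2\tau/3$.*

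**Proof:** For each working row, let $b\in\mathbb R^6$ be its vector of register entries divided by $\tau$. Apart from the registers, the only common neighbor of two working rows is a hub. So equation (1) for two linked working rows with vectors $b$ and $b'$ becomes
$$\sum_{k=1}^6b_kb'_k+r(b_5b'_6+b_6b'_5)=-1.\tag{7}$$

Assume the arithmetic equations. Every reference row is linked to some working row: the rows $[k,1]$ and $[k,-1]$ to each other, and the rest through T2. By (7), its register entry is non-zero. Write that entry of $[k,\xi]$ as $-\tau/\nu_k(\xi)$. Then
$$\nu_k(1)\,\nu_k(-1)=-1.$$
Since no word uses both positions 5 and 6, the links to the reference rows say that the row of a word has $b_k=\nu_k(\xi_k)$ whenever $\xi_k\neq0$.

We now apply (7) to the tests. The term with $r$ appears only in T5.

- T1 gives $\nu_k(1)^2-2=-1$. The sign assumption means that $\nu_k(-1)<0$. So $\nu_k(1)=1$ and $\nu_k(-1)=-1$.
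- T2 gives $\nu_1(y)-\nu_k(y)-1=-1$. So each variable has the same value in all the registers. These values define $\mathbf y$.
- T3 and T4 give $\alpha+\beta-\gamma-1=-1$ and $\alpha\beta-\gamma-1=-1$ at $\mathbf y$. So $\mathbf y$ solves $\mathcal E$, and in particular $y_0=1/2$.
- T5 gives $-y_0-1+r=-1$. So $r=1/2$.

The two links of the scale row give $b_5+b_6/2=b_6+b_5/2=1$, so $b_5=b_6=2/3$. This is the only row adjacent to both registers 5 and 6. Hence (3) reads $4\tau^2/9=2/3$, which gives $\tau^2=3/2$.

These computations cover all the arithmetic equations. Read backwards, they show that the stated values satisfy them. The stated values are well defined because the solutions of $\mathcal E$ are positive. □

We can now prove the main result.

**Theorem 7** *For every algebraic set $V$ over $\mathbb Q$, there are graphs $G$ and $H$ over some $n$ nodes, and two nodes $X$ and $Y$, such that*
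$$\mathcal R=\{\Sigma\in\mathcal M_1(G,H):X\text{ is relevant to }Y\}$$
*is a disjoint union of $2^{n-1}$ sets, each of which is isomorphic to $V$ and is open and closed in $\mathcal M_1(G,H)$. If $V$ is not empty, then $\mathcal M_1(G,H)$ and $\mathcal M(G,H)$ are disconnected.*

**Proof:** Take the design above. By Theorem 5, $\mathcal R$ is the set of solutions whose wheel edges are all non-zero. So it is open.

Given a member of $\mathcal R$, let $\tau$ be the common absolute value of its wheel edges. Flip working rows to make their spokes positive. The register entries of the rows $[k,-1]$ are non-zero by Theorem 6, so we can flip registers to make them positive. Theorem 6 then gives $\tau^2=3/2$. Thus $\mathcal R$ is also the set of solutions whose wheel edges all have absolute value $\sqrt{3/2}$. So it is closed.

Let $T$ be the spanning tree of $E$ that consists of:

- all the spokes of the main wheel, and $e_2$;
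- in each gate, all the spokes except $s'_8$, and $e'_2$;
- the edge between each register $k$ and the row $[k,-1]$.

The tree is active throughout $\mathcal R$. The signs of its $n-1$ edges therefore split $\mathcal R$ into $2^{n-1}$ open and closed pieces. Any sign pattern on a tree can be turned into any other by flipping nodes, so the pieces are isomorphic. It remains to identify the piece $\mathcal R_+$ on which all the edges of $T$ are positive.

There is at most one assignment to the wheel edges in $\mathcal R_+$. The wheel edges in $T$ equal $\tau=\sqrt{3/2}$, and (6) gives $s'_8=-\tau$ in each gate. The equations $s_ie_i+e_{i+1}s_{i+2}=0$ from (5) then determine the rim edges of each wheel one after another.

Such an assignment exists. In each wheel, put $s_i=\tau$ and $e_i=(-1)^i\tau$, which satisfies (5) on every face. Then, in each gate, negate the three gate edges at $z'_8$. This preserves (5), satisfies (6), and changes no edge of $T$.

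The only equations left are the arithmetic ones. By Theorem 6, $\mathcal R_+$ is thus in bijection with the solution set of $\mathcal E$. Each entry of $A$ is a constant, $\tau y_j$ or $-\tau/y_j$, and each $y_j$ can be read from a word row of type T2. So the bijection is an isomorphism, and $\mathcal R_+$ is isomorphic to $V$ by Theorem 4.

Finally, the identity matrix belongs to $\mathcal M_1(G,H)$ but not to $\mathcal R$. □

## 4 DISCUSSION ON THE CONSTRUCTION

Theorem 7 assumes that $V$ is an algebraic set over $\mathbb Q$. The next theorem shows that no other components are possible, and that the assumption leaves the homotopy type free.

**Theorem 8** *Up to isomorphism, the components of the double Markovian correlation models are exactly the components of the algebraic sets over $\mathbb Q$. In particular, every finite connected simplicial complex is homotopy equivalent to a component of some $\mathcal M_1(G,H)$.*

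**Proof:** Every component of an algebraic set over $\mathbb Q$ occurs, by Theorem 7. Conversely, by the Cholesky decomposition, each positive definite matrix has a unique positive rescaling of the form $LL^T$, where $L$ is lower triangular with unit diagonal. The entries of $L^{-1}$ are integer polynomials in those of $L$. Hence $\mathcal M_1(G,H)$ is isomorphic to the algebraic set over $\mathbb Q$ of those $L$ for which $LL^T$ and $L^{-T}L^{-1}$ have the prescribed zeros.

Now let $\Delta$ be a connected simplicial complex on $\{1,\dots,d\}$. Define $V\subseteq\mathbb R^d$ by the equation $\sum_iv_i=1$ and the equations $\prod_{i\in N}v_i=0$ for all non-faces $N$ of $\Delta$. The non-negative part of $V$ is the geometric realization of $\Delta$. Let $v^+$ be the coordinatewise positive part of $v\in V$. Along the segment from $v$ to $v^+/\sum_iv_i^+$, the coordinates sum to 1 and the support does not grow. These segments give a deformation retraction of $V$ onto $\Delta$. □

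The construction depends on a single edge. If $\{p,q\}$ is deleted from $H$, then $r=0$ and equations (1)–(3) become homogeneous in $A$. Scaling $A$ to zero then contracts the correlation model to the identity. Therefore, adding one edge to $H$ can turn a contractible model into one with any of the components in Theorem 8.

The construction also limits what can be read from $G$ and $H$. When the exact covariance or concentration graph is known, the chain principle decides relevance by a graph search. When we only know that $\Sigma\in\mathcal M(G,H)$, nodes in different components of $G\cap H$ are irrelevant to each other (Boege et al. 2023, Theorem 3.23). The next theorem implies that, unless P = NP, no polynomial-time criterion finds all the irrelevant pairs, or all the independencies, that the two graphs entail.

**Theorem 9** *Given $G$, $H$ and two nodes, it is $\exists\mathbb R$-complete to decide whether one node is relevant to the other in some member of $\mathcal M(G,H)$. Given $G$, $H$ and three nodes, it is co-$\exists\mathbb R$-complete to decide whether the first two are independent given the third in every member of $\mathcal M(G,H)$.*

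**Proof:** Membership in $\mathcal M(G,H)$ is expressed by the zero constraints together with $\Sigma=LL^T$ and $\Sigma K=I$, for some real matrices $L$ and $K$. Dependence given one node is a polynomial inequation. Relevance is witnessed by a path of non-zero entries of $K$, which can be encoded with variables in $\{0,1\}$. This gives both upper bounds.

For hardness, let $V$ be given by quadratic equations. The design of section 3 can be computed in polynomial time. By Theorem 7, $X$ is relevant to $Y$ in some member of the model iff $V\neq\emptyset$.

For the second problem, consider the nodes $z_{m-4}$, $z_{m-1}$ and $z_m$ of the main wheel. None of them is a working row or an exit. By (4),
$$\Sigma_{z_{m-4}z_{m-1}}=0,\qquad\Sigma_{z_{m-4}z_m}=s_{m-4}s_m,\qquad\Sigma_{z_mz_{m-1}}=e_{m-1}.$$
Thus $z_{m-4}$ and $z_{m-1}$ are dependent given $z_m$ iff $s_{m-4}$, $s_m$ and $e_{m-1}$ are active. If $V\ne\emptyset$, this happens on the non-empty set $\mathcal R$.

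Conversely, suppose that the three edges are active. Theorem 2 activates $F_{m-2}$ and then $F_{m-4}$. By Theorem 3, the main wheel is active and its spokes have a common absolute value. After flipping working rows and registers, Theorem 6 yields a solution of $\mathcal E$. So the independence holds throughout the model iff $V=\emptyset$. □

## 5 AN EXAMPLE

The graphs of section 3 are large even when $V$ is a point. Symmetry gives a much smaller counterexample. Let $\mathbf U=\mathbb Z_{19}$, and split the non-zero residues into the subgroup of cubes and its two other cosets:
$$C_1=\{\pm1,\pm7,\pm8\},\qquad C_2=2C_1=\{\pm2,\pm3,\pm5\},\qquad C_3=4C_1=\{\pm4,\pm6,\pm9\}.$$
Let $B_k$ be the matrix whose $(i,j)$ entry is 1 if $i-j\in C_k$, and 0 otherwise. Let $H$ have adjacency matrix $B_1$, and let $G$ have adjacency matrix $B_1+B_3$.

**Theorem 10** *The matrix $\Sigma_0=I+B_1/5$ is an isolated point of $\mathcal M_1(G,H)$.*

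**Proof:** The non-zero differences of $\{0,1,8\}$ cover $C_1$ exactly once. So $3I+B_1=NN^T$, where $N$ is the incidence matrix between the nodes and the 19 translates of $\{0,1,8\}$. Hence $5\Sigma_0=2I+NN^T$ is positive definite.

We next compute the inverse. The following table lists the differences $x-c$ for one representative $x$ of each coset.

| $x$ | $x-c$ for $c=1,7,8,11,12,18$ | in $C_1$ | in $C_2$ | in $C_3$ |
|---|---|---|---|---|
| 1 | 0, 13, 12, 9, 8, 2 | 2 | 1 | 2 |
| 2 | 1, 14, 13, 10, 9, 3 | 1 | 2 | 3 |
| 4 | 3, 16, 15, 12, 11, 5 | 2 | 3 | 1 |

The counts only depend on the coset of $x$, so
$$B_1^2=6I+2B_1+B_2+2B_3,\qquad B_1B_3=2B_1+3B_2+B_3.$$
Multiplying all the residues by 4 turns the first identity into $B_3^2=6I+B_1+2B_2+2B_3$. Let $P=19I-3B_1+B_3$. The three identities give
$$(5I+B_1)P=77I,\qquad P^2=421I-107B_1-7B_2+52B_3.\tag{8}$$
Thus $\Sigma_0^{-1}=5P/77$, and $\Sigma_0\in\mathcal M_1(G,H)$.

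A correlation matrix with zeros at the non-edges of $H$ has 57 free entries. It belongs to the model iff the 57 entries of its inverse at the non-edges of $G$ vanish. Up to the factor $-(5/77)^2$, the derivative of these entries at $\Sigma_0$ is the linear map
$$J:D\longmapsto\big((PDP)_{ij}\big)_{i-j\in C_2},$$
where $D$ is symmetric and supported on the edges of $H$, and pairs are unordered. The matrix of $J$ is a $57\times57$ integer matrix. By the inverse function theorem, it suffices to show that it is non-singular. We show that it is non-singular modulo 19.

Suppose that $J$ has a non-zero kernel over $\mathbb F_{19}$. The translations of $\mathbb Z_{19}$ commute with $J$, so they act on the kernel, with orbits of size 1 or 19. The size of the kernel is divisible by 19, and zero is a fixed point. Hence the kernel contains a non-zero circulant $D$. Let $d_1,d_7,d_8$ be its entries at the differences $\pm1,\pm7,\pm8$.

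Circulant matrices commute, so $PDP=P^2D$. The entry of this matrix at difference $x$ is
$$\sum_{c\in\{1,7,8\}}d_c\big(f(x-c)+f(x+c)\big),$$
where $f(x)$ is the entry of $P^2$ at difference $x$. By (8), $f$ is congruent to 7, 12 and 14 on $C_1$, $C_2$ and $C_3$, respectively. Taking $x=2,3,5$ gives
$$\begin{pmatrix}0&7&9\\7&9&0\\9&0&7\end{pmatrix}\begin{pmatrix}d_1\\d_7\\d_8\end{pmatrix}\equiv0\pmod{19}.$$
The determinant is $-1072\equiv11\pmod{19}$. So $D=0$, a contradiction. □

The model also contains the identity, so it is disconnected. Since $H$ is connected, flipping nodes produces $2^{18}$ distinct isolated points. The distribution itself is an ordinary moving average with noise: $\Sigma_0$ is the correlation matrix of the variables $W_i+W_{i+1}+W_{i+8}+\sqrt2\,W'_i$ for $i\in\mathbb Z_{19}$, where all the $W_i$ and $W'_i$ are independent standard Gaussians.

## 6 CONCLUSIONS

Zeros in a covariance matrix and in its inverse suffice to disconnect a Gaussian model, contrary to the conjecture of Boege et al. (2023). The components of the correlation models are as general as those of algebraic sets over $\mathbb Q$. The mechanism is that relevance requires a chain of dependencies, and the two sets of zeros can force that chain to grow into a rigid network. One consequence for estimation is that a procedure that moves continuously within the model, starting from the identity, may be unable to reach the true distribution.

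We have not determined the smallest number of nodes of a disconnected model, only that it is at most 19. Our examples also have $G\neq H$, and we do not know whether $\mathcal M(G,G)$ is always connected.
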